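# A Short Proof of Asymptotic Normality for Latent Variable Scaling Laws

Claude

*Autonomous unpublished manuscript*

## Abstract

Cai et al. (2025) model the benchmark scores of large language models by a beta regression with Gaussian family effects. Their main theorem states that the marginal maximum likelihood estimator is asymptotically normal. We give an elementary proof based on one inequality: every parameter derivative of the marginal density is bounded by the density itself times a power of a fixed statistic. The proof invokes no uniform law of large numbers and no theorem on extremum estimators, and it needs only three of the six original hypotheses. We also show that the accompanying consistency theorem is false as stated. We prove it under a design condition that follows from the hypotheses of the main theorem.

## 1 Introduction

Scaling laws forecast the performance of a large language model (LLM) from its size and its training data. When a scaling law is fitted to many LLM families at once, its standard errors and prediction intervals rest on a central limit theorem for the fitted parameters.

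### 1.1 Motivating Problem

Cai et al. (2025) give each LLM family a Gaussian vector of latent skills and estimate their model by marginal maximum likelihood. Their Theorem 1 asserts consistency, and their Theorem 2, the main result, asserts asymptotic normality. The proofs use Theorems 2.1 and 3.1 of Newey and McFadden (1994), two uniform laws of large numbers, and a Lindeberg–Feller calculation. Moment bounds on the score and the Hessian are assumed, as is differentiation under the integral sign.

That argument also leaves one step open. Families have different covariates, so the expected log-likelihood changes with the number of families. It can have a unique maximizer at every sample size and still become flat in the limit.

### 1.2 Our Contribution

We replace the general theory by the inequality

$$
|\partial_\xi^k f(y\mid\xi)|\le C_k\,T(y)^{2k}f(y\mid\xi),\qquad T(y)=1+\sum_{i,j}\big|\log\{y_{ij}(1-y_{ij})\}\big|, \tag{1}
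$$

where $f$ is the marginal density of one family and $\xi$ is the parameter. A bound of this form can be read off the beta density. It survives integration over the latent skills because a derivative in a Gaussian covariance is a second derivative in the mean.

Since $T$ has moments of every order, (1) supplies all the regularity at once. Consistency then follows from Markov's inequality at finitely many points, and normality from one Taylor expansion.

| Step | Cai et al. (2025) | This paper |
|---|---|---|
| Score and Hessian moments | Assumed | From (1) |
| Differentiation under the integral | Assumed | From (1) |
| Consistency | Uniform law and an extremum theorem | Markov's inequality and (1) |
| Hessian near the true parameter | A second uniform law | Chebyshev's inequality and (1) |
| Limit of the score | Lindeberg–Feller calculation | Bounded third moments |

Section 2 states the model and the results, and Section 3 concludes. In the supplement, Appendix A discusses earlier work and Appendix B gives the proof that replaces the original one. Appendix C supplies the step left open above, which is needed only when infinitely many different designs occur. Appendix D contains the counterexample.

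## 2 Methodology

### 2.1 Setup for the Latent Variable Model

There are $N$ independent families and $J$ benchmarks. Family $l$ has a nonrandom *design* $X^{(l)}=(x_1^{(l)},\dots,x_{n_l}^{(l)})$, with one covariate vector in $\mathbb R^p$ for each of its $n_l$ LLMs. Dropping the family index, let

$$
\eta_{ij}=b_j+\lambda_j^\top(\alpha+\beta^\top x_i),\qquad \alpha\sim\mathcal N_K(0,\Sigma),\qquad \mu_j(\eta)=\frac{\gamma_j+e^{\eta}}{1+e^{\eta}},
$$

where $\gamma_j\in[0,1)$ is known. Given $\alpha$, the scores $Y_{ij}\in(0,1)$ are independent beta variables with shape parameters $\phi_j\mu_j(\eta_{ij})$ and $\phi_j\{1-\mu_j(\eta_{ij})\}$.

Let $F(y\mid\eta,\phi)$ be their joint conditional density. The marginal density is

$$
f(y\mid\xi,X)=\mathbb E_\eta F(y\mid\eta,\phi),
$$

and we write $f_l(y\mid\xi)=f(y\mid\xi,X^{(l)})$. The array $\eta$ is Gaussian, with $\mathbb E\eta_{ij}=m_j(x_i)$ and $\operatorname{cov}(\eta_{ij},\eta_{i'j'})=V_{jj'}$, where

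$$
m_j(x)=b_j+\lambda_j^\top\beta^\top x,\qquad V=\Lambda\Sigma\Lambda^\top,\qquad \Lambda=(\lambda_1,\dots,\lambda_J)^\top .
$$

### 2.2 Estimation

The matrix $\Sigma$ has unit diagonal. Each skill $k$ has a nonempty set $\mathcal S_k$ of anchor benchmarks, whose loadings vanish outside coordinate $k$. One anchor $j_k\in\mathcal S_k$ fixes the sign of that skill.

Let $\xi$ collect the free coordinates of $(\Lambda,\beta,b,\phi,\Sigma)$; this is $\xi_f$ in Cai et al. (2025). For constants $M>\phi_0>0$, the parameter space is the compact convex set

$$
\Xi=\{\xi:\ \|\xi\|_\infty\le M,\ \ \Sigma\succeq0,\ \ \lambda_{j_kk}\ge0\text{ for all }k,\ \ \phi_j\ge\phi_0\text{ for all }j\}.
$$

The estimator $\hat\xi$ is any measurable maximizer over $\Xi$ of

$$
\mathcal L(\xi)=\frac1N\sum_{l=1}^N\log f_l(Y^{(l)}\mid\xi).
$$

**Remark 1.** The last three constraints are absent from the displayed parameter space of Cai et al., but they are implicit in their paper. The likelihood is undefined unless $\Sigma\succeq0$, and the sign rule appears in their text. Also, $f_l\to0$ pointwise as $\phi_j\to0$, so their Assumption B.1(c) requires a lower bound on $\phi_j$.

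### 2.3 Theoretical Properties

Let $\xi^*$ be the true parameter, and define

$$
S_l=\nabla\log f_l(Y^{(l)}\mid\xi^*),\qquad I_N=\frac1N\sum_{l=1}^N\mathbb E\,S_lS_l^\top .
$$

The assumptions of Cai et al. are listed in Appendix B.1 under their original labels. For consistency, the covariates must also not collapse onto a hyperplane:

$$
\liminf_{N\to\infty}\frac1N\sum_{l=1}^N\sum_{i=1}^{n_l}a(x_i^{(l)})^2>0\quad\text{for every nonzero affine }a:\mathbb R^p\to\mathbb R. \tag{D}
$$

**Theorem 1.** *If Assumption B.1 and condition (D) hold, then $\hat\xi\to\xi^*$ in probability.*

Cai et al. state this result without (D). The next proposition shows that their statement fails. It also shows that Theorem 1 covers every case in which the extremum theorem they invoke applies.

**Proposition 1.**

*(i) There is a sequence of designs for which Assumption B.1 holds at every interior $\xi^*$, but no estimator is consistent at every interior $\xi^*$.*

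*(ii) Under Assumption B.1, if $\mathcal L$ converges pointwise in probability to a nonrandom function uniquely maximized at $\xi^*$, then (D) holds.*

The main theorem needs no added condition, because its information hypothesis implies (D).

**Theorem 2.** *If Assumptions B.1 and B.2(a) hold, then $\hat\xi$ is consistent and*

$$
\sqrt N\,I_N^{1/2}(\hat\xi-\xi^*)\xrightarrow{d}\mathcal N(0,\mathrm{Id}).
$$

*In particular, if $I_N$ equals or converges to a matrix $I$, then $\sqrt N(\hat\xi-\xi^*)\xrightarrow{d}\mathcal N(0,\Psi)$ with $\Psi=I^{-1}$.*

The last assertion is Theorem 2 of Cai et al., who treat $I_N$ as a fixed matrix. The proof also gives $I_N=-\mathbb E\nabla^2\mathcal L(\xi^*)$, the form used in their Appendix C. Their Assumptions B.2(b) and B.2(c) are never used, and Remark 2 in Appendix C removes B.1(b) as well.

## 3 Conclusion and Future Work

All the smoothness and integrability needed for this model come from (1). Its proof should adapt to other Gaussian latent variable models whose conditional log-density has derivatives bounded by a function of the response alone. We do not treat designs for which the sums in (D) diverge more slowly than $N$, where consistency at a slower rate may be possible.

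## 4 Significance Statement

The large-sample theory behind the reported standard errors can be checked by elementary arguments. It remains valid when many families contain a single LLM, as they do in leaderboard data.

## References

Barnes, L. P. and Dytso, A. (2026). Sub-Gaussian concentration and entropic normality of the maximum likelihood estimator. arXiv:2605.07107.

Cai, P., Cui, C., Maia Polo, F., Somerstep, S., Choshen, L., Yurochkin, M., Sun, Y., Tan, K. M. and Xu, G. (2025). A latent variable framework for scaling laws in large language models. arXiv:2512.06553.

Cramér, H. (1946). *Mathematical Methods of Statistics*. Princeton University Press.

Cui, C. and Xu, G. (2026). Marginal maximum likelihood estimation and asymptotic theory for latent variable models in high dimensions. arXiv:2609.16653.

Ekvall, K. O. and Jones, G. L. (2018). Consistent maximum likelihood estimation using subsets with applications to multivariate mixed models. arXiv:1810.01203.

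Hoadley, B. (1971). Asymptotic properties of maximum likelihood estimators for the independent not identically distributed case. *Ann. Math. Statist.* 42, 1977–1991.

Ibragimov, I. A. and Has'minskii, R. Z. (1981). *Statistical Estimation: Asymptotic Theory*. Springer.

Newey, W. K. and McFadden, D. (1994). Large sample estimation and hypothesis testing. *Handbook of Econometrics* 4, 2111–2245.

Nguyen, H. D. and Gupta, M. (2026). On the identifiability of Dirichlet mixture models. arXiv:2603.21914.

Price, R. (1958). A useful theorem for nonlinear devices having Gaussian inputs. *IRE Trans. Inform. Theory* 4, 69–72.

Teicher, H. (1961). Identifiability of mixtures. *Ann. Math. Statist.* 32, 244–248.

Wald, A. (1949). Note on the consistency of the maximum likelihood estimate. *Ann. Math. Statist.* 20, 595–601.

Wu, C.-F. (1981). Asymptotic theory of nonlinear least squares estimation. *Ann. Statist.* 9, 501–513.

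---

# Supplement

## A Related Work

### Likelihood Asymptotics

The finite covering in Appendix B.3 goes back to Wald (1949), and the expansion in Appendix B.4 to Cramér (1946). Applying Markov's inequality to the square root of a likelihood ratio is a standard device; see Ibragimov and Has'minskii (1981). Hoadley (1971) gives general conditions for observations that are independent but not identically distributed. The obstruction behind Proposition 1(i) is familiar from nonlinear regression (Wu, 1981).

The closest recent argument is that of Barnes and Dytso (2026). They work with a scalar parameter and identically distributed data, and they assume Lipschitz envelopes for the log-likelihood and its second derivative. Here the envelopes follow from (1).

### Latent Variable Models

Formula (S2) below is Price's (1958) theorem, which we rederive. Ekvall and Jones (2018) prove consistency in other multivariate mixed models with nonrandom predictors. Cui and Xu (2026) let the number of responses diverge, and refer the fixed-dimensional case to standard M-estimation theory.

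Recovering a mixing law from a transform, as in Lemma 3, is classical (Teicher, 1961). The precision parameter needs a separate argument, since unrestricted beta and Dirichlet mixtures are not identifiable; see Nguyen and Gupta (2026).

## B Proof of Theorems 1–2

Constants $c,C,C_k>0$ may change between occurrences and do not depend on $N$, $l$, $y$ or $\xi$. Probabilities and expectations involving the data are taken under $\xi^*$.

### B.1 Assumptions

**Assumption B.1.**

(a) $\xi^*$ lies in the interior of $\Xi$.

(b) For each $l$, the only $\xi\in\Xi$ with $f_l(\cdot\mid\xi)=f_l(\cdot\mid\xi^*)$ almost everywhere is $\xi^*$.

(c) For some constant $\Delta_0$ and all $l$, $\mathbb E\sup_{\xi\in\Xi}\log^2 f_l(Y^{(l)}\mid\xi)\le\Delta_0$.

**Assumption B.2(a).** For some $v>0$ and all large $N$, the eigenvalues of $I_N$ are at least $v$.

The omitted parts B.2(b) and B.2(c) are moment bounds on the score and the Hessian.

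### B.2 Two Lemmas

Write $h(\xi,X)=1-\int\{f(y\mid\xi,X)f(y\mid\xi^*,X)\}^{1/2}dy$ for the squared Hellinger distance.

**Lemma 1.** *Suppose Assumption B.1 holds.*

*(i) The designs are bounded: $n_l\le C$ and $\|x_i^{(l)}\|\le C$.*

*(ii) If (D) holds, then for each $\xi\ne\xi^*$ there is $c_\xi>0$ with $\sum_{l\le N}h(\xi,X^{(l)})\ge Nc_\xi$ for all large $N$.*

When only finitely many different designs occur, (i) is trivial and (ii) is immediate from B.1(b). Appendix C proves the general case.

By $\Gamma(z+1)=z\Gamma(z)$, the conditional density of one score, with $\mu=\mu_j(\eta)$ and $\phi=\phi_j$, is

$$
\mu(1-\mu)\,G(\mu,\phi)\,y^{\phi\mu-1}(1-y)^{\phi(1-\mu)-1},\qquad G(\mu,\phi)=\frac{\phi\,\Gamma(\phi+1)}{\Gamma(\phi\mu+1)\,\Gamma(\phi-\phi\mu+1)}. \tag{S1}
$$

The function $G$ is smooth and positive on the compact set $[0,1]\times[\phi_0,M]$. Hence $F$ is bounded in $(\eta,\phi)$ for each fixed $y$. The density $f$ is positive, and by dominated convergence it is continuous in $(y,\xi,X)$.

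**Lemma 2.** *Suppose the designs are bounded. For every $k\ge1$, every partial derivative $\partial^k_\xi$ of order $k$, and every interior $\xi$,*

$$
|\partial_\xi^kf_l(y\mid\xi)|\le C_kT(y)^{2k}f_l(y\mid\xi),\qquad \int T(y)^kf_l(y\mid\xi)\,dy\le C_k .
$$

*Proof.* As functions of $\eta\in\mathbb R$, each of $\mu$, $\log\mu$ and $\log(1-\mu)$ has bounded derivatives of every positive order. By (S1), every derivative of $\log F$ of positive order in $(\eta,\phi)$ is therefore $O(T)$. So every $k$th derivative of $F=e^{\log F}$ is at most $C_kT^kF$ in absolute value. For fixed $y$ these derivatives are bounded, which justifies differentiating under $\mathbb E_\eta$.

Let $r,s$ range over pairs $(i,j)$, and put $\partial_r=\partial/\partial\eta_r$. Write $\eta=m+AZ$, where $Z$ is standard normal and row $(i,j)$ of $A$ is $\lambda_j^\top\Sigma^{1/2}$. The matrix $A$ is smooth on the interior of $\Xi$. Let a dot denote a directional derivative in $\xi$. Integration by parts in $Z$ gives

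$$
\mathbb E_\eta\{(\dot AZ)_r\,\partial_rF\}=\sum_s(\dot AA^\top)_{rs}\,\mathbb E_\eta\,\partial_r\partial_sF .
$$

With $\Omega=AA^\top$, the chain rule and the symmetry of $\partial_r\partial_sF$ yield

$$
\dot f_l=\mathbb E_\eta\Big[\sum_r\dot m_r\,\partial_rF+\frac12\sum_{r,s}\dot\Omega_{rs}\,\partial_r\partial_sF+\sum_j\dot\phi_j\,\partial_{\phi_j}F\Big]. \tag{S2}
$$

The same rule differentiates the expectation of any derivative of $F$. The entries of $m$ and $\Omega$ are polynomials in $\xi$ with bounded coefficients. By iteration, $\partial_\xi^kf_l$ is a combination, with bounded coefficients, of expectations of derivatives of $F$ of order at most $2k$. Each is bounded by $C_kT^{2k}\,\mathbb E_\eta F=C_kT^{2k}f_l$, which proves the first inequality.

For the second, both shape parameters in (S1) are at least $\epsilon=ce^{-|\eta|}$, so (S1) is at most $C\{y(1-y)\}^{\epsilon-1}$. Splitting the integral at $1/2$ and using $\int_0^1|\log y|^ky^{\epsilon-1}dy=k!\,\epsilon^{-k-1}$ gives

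$$
\int T^kF\,dy\le C_k\sum_re^{(k+1)|\eta_r|}.
$$

The right side has bounded expectation, since each $\eta_r$ is Gaussian with bounded mean and variance. ∎

By Lemmas 1(i) and 2, the derivatives of $\log f_l(Y^{(l)}\mid\xi)$ of orders one to three are bounded by $CT(Y^{(l)})^6$. These bounds are independent across families and have bounded moments of every order. By Chebyshev's inequality, their average is below a fixed constant with probability tending to one. Since $\Xi$ is convex and $\mathcal L$ is continuous, there is a constant $L$ such that, with probability tending to one,

$$
\mathcal L\text{ is }L\text{-Lipschitz on }\Xi,\quad\text{and}\quad\nabla^2\mathcal L\text{ is }L\text{-Lipschitz on the interior of }\Xi. \tag{S3}
$$

### B.3 Proof for Theorem 1

Fix $\xi\ne\xi^*$. Markov's inequality for the square root of the likelihood ratio and Lemma 1(ii) give, for large $N$,

$$
\mathbb P\{\mathcal L(\xi)\ge\mathcal L(\xi^*)-c_\xi\}\le e^{Nc_\xi/2}\prod_{l\le N}\{1-h(\xi,X^{(l)})\}\le e^{-Nc_\xi/2}.
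$$

By (S3), with probability tending to one, the open ball of radius $c_\xi/L$ about $\xi$ contains no maximizer of $\mathcal L$. For each $\epsilon>0$, finitely many such balls cover the compact set $\{\xi\in\Xi:\|\xi-\xi^*\|\ge\epsilon\}$. ∎

### B.4 Proof for Theorem 2

*Consistency.* We check (D), which is trivial for constant $a$. Let $a(x)=a_0+a_1^\top x$ with $a_1\neq0$, and put $q_a(X)=\sum_ia(x_i)^2$. Let $e_1$ be the first basis vector of $\mathbb R^K$. Let $u\ne0$ be the direction with $\dot\beta=a_1e_1^\top$, $\dot b=a_0\Lambda^*e_1$, and all other coordinates zero.

On the line $\xi^*+\tau u$, we have $\dot m_{ij}=\lambda^*_{j1}a(x_i)$, $\dot\Omega=0$ and $\dot\phi=0$. So at interior points of $\Xi$ on this line, (S2) gives

$$
|u^\top\nabla\log f_l(y\mid\xi)|\le C\,T(y)\,q_a(X^{(l)})^{1/2}. \tag{S4}
$$

Thus $v\|u\|^2\le u^\top I_Nu\le CN^{-1}\sum_lq_a(X^{(l)})$ for large $N$. Condition (D) holds, and Theorem 1 applies.

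*Information identity.* By Lemma 2, the third derivatives of $f_l$ are bounded in $L^1(dy)$, uniformly in $\xi$. Integrating Taylor's formula for $f_l(y\mid\xi^*+\delta)$, with integral remainder, over $y$ gives

$$
1=1+\delta^\top\!\int\nabla f_l\,dy+\tfrac12\,\delta^\top\Big(\int\nabla^2f_l\,dy\Big)\delta+O(\|\delta\|^3).
$$

Both integrals must vanish. Hence $\mathbb ES_l=0$ and $\mathbb E\nabla^2\mathcal L(\xi^*)=-I_N$. Chebyshev's inequality then gives $\nabla^2\mathcal L(\xi^*)=-I_N+o_p(1)$.

*Expansion.* With probability tending to one, $\hat\xi$ is interior. By (S3) and consistency,

$$
0=\nabla\mathcal L(\hat\xi)=\frac1N\sum_{l\le N}S_l-\{I_N+o_p(1)\}(\hat\xi-\xi^*).
$$

The eigenvalues of $I_N$ lie in $[v,C]$, so

$$
\sqrt N\,I_N^{1/2}(\hat\xi-\xi^*)=\{\mathrm{Id}+o_p(1)\}Z_N,\qquad Z_N=(NI_N)^{-1/2}\sum_{l\le N}S_l .
$$

For a unit vector $e$, the variable $e^\top Z_N$ is a sum of independent centered terms. Their variances sum to $1$, and their third absolute moments sum to $O(N^{-1/2})$. By Lyapunov's central limit theorem, such a sum converges in law to $\mathcal N(0,1)$. Since $e$ is arbitrary, $Z_N\xrightarrow{d}\mathcal N(0,\mathrm{Id})$. ∎

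## C Proof for Lemma 1

### C.1 Boundedness of the Designs

By Jensen's inequality and B.1(c), for all $l$ and all $\xi\in\Xi$,

$$
\int f_l(y\mid\xi)^{1/2}dy=\mathbb E\exp\big\{\tfrac12\log f_l(Y^{(l)}\mid\xi)-\log f_l(Y^{(l)}\mid\xi^*)\big\}\ge e^{-\frac32\sqrt{\Delta_0}} . \tag{S5}
$$

First fix a parameter with $\Lambda=0$ and $\mu_1(b_1)\ne1/2$. Then $f_l$ is a product of $n_l$ copies of one nonuniform density on $(0,1)^J$. By the Cauchy–Schwarz inequality, the left side of (S5) is $\rho^{n_l}$ with $\rho<1$. Thus $n_l\le C$.

Next, (S1) is at most $C\min(1,e^{-\eta})/\{y(1-y)\}$. For any $i,j$ and any $\xi\in\Xi$, taking the Gaussian expectation gives

$$
f_l(y\mid\xi)\le C\exp\big(-\lambda_j^\top\beta^\top x_i^{(l)}\big)\prod_r\{y_r(1-y_r)\}^{-1}.
$$

The square root of the product is integrable, so (S5) forces $\lambda_j^\top\beta^\top x_i^{(l)}\le C$. Taking $j=j_1$, $\lambda_j=Me_1$ and $\beta e_1=M\operatorname{sign}(x_i^{(l)})$ gives $M^2\|x_i^{(l)}\|_1\le C$. This proves (i). ∎

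### C.2 Separation

**Lemma 3.** *For any design $X$, the density $f(\cdot\mid\xi,X)$ determines $\phi$, $V$ and all the values $m_j(x_i)$.*

*Proof.* We use uniqueness of the Laplace transform: a finite signed measure $\nu$ on $[0,\infty)^d$ is determined by $\int\prod_rt_r^{w_r}\,\nu(dw)$ for $t\in(0,1)^d$.

For $r=(i,j)$, put $\phi_r=\phi_j$, $\kappa_r=\phi_j(1-\gamma_j)$ and $t_r=(1-y_r)/y_r$. The second shape parameter of $Y_r$ is $W_r=\kappa_r/(1+e^{\eta_r})$. With $\mathrm B$ the beta function,

$$
f(y)\prod_ry_r(1-y_r)(1+t_r)^{\phi_r}=\int\prod_rt_r^{w_r}\,\nu(dw),\qquad \nu(dw)=\frac{\mathbb P_\xi(W\in dw)}{\prod_r\mathrm B(\phi_r-w_r,w_r)}. \tag{S6}
$$

By (S1), the factors $1/\mathrm B$ are bounded, so $\nu$ is finite. Once $\phi$ is known, $f$ determines $\nu$, hence the law of $W$, and hence the mean and covariance of $\eta$.

To recover $\phi_j$, apply (S6) to a single score. Suppose its density arises from both $(\phi,\nu)$ and $(\phi',\nu')$, with $\theta=\phi'-\phi>0$. Then

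$$
\int t^w\,\nu'(dw)=(1+t)^\theta\int t^w\,\nu(dw),\qquad 0<t<1 .
$$

Since $\sum_k|\binom\theta k|<\infty$, the binomial series and uniqueness give $\nu'=\sum_{k\ge0}\binom\theta k\,\nu(\cdot-k)$. In particular, $\nu'=\nu$ on $(0,1)$.

If both measures are point masses, the score has a beta law and $\phi=\phi'$, a contradiction. Otherwise one of them has a positive density near $0$, and so both do. Then $\eta$ has a normal density $\varphi$, and $\nu$ has density

$$
\frac{\kappa}{w(\kappa-w)\,\mathrm B(\phi-w,w)}\;\varphi\Big(\log\frac{\kappa-w}{w}\Big),\qquad 0<w<\kappa .
$$

This function is positive and real analytic, and it tends to $0$ as $w\uparrow\kappa$. The density of $\nu'$ is positive and real analytic on the longer interval $(0,\kappa')$. The two agree near $0$, hence on all of $(0,\kappa)$. The second therefore vanishes at $\kappa$, a contradiction. ∎

*Proof of Lemma 1(ii).* Fix $\xi\ne\xi^*$. By B.1(b),

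$$
(\phi,V,m_1,\dots,m_J)\neq(\phi^*,V^*,m_1^*,\dots,m_J^*). \tag{S7}
$$

If some affine function $m_j-m_j^*$ is nonzero, call it $a$. Otherwise let $a\equiv1$. In both cases Lemma 3 shows that $h(\xi,X)>0$ whenever $q_a(X)=\sum_ia(x_i)^2>0$.

By (D), there is $\epsilon>0$ with $N^{-1}\sum_lq_a(X^{(l)})\ge2\epsilon$ for large $N$. By part (i), the designs lie in a compact set $\mathcal X$, a finite union of cubes. The function $h(\xi,\cdot)$ is continuous on $\mathcal X$, because pointwise convergence of densities implies $L^1$ convergence (Scheffé's lemma).

The ratio $q_a/h$ is therefore at most some $C_\xi$ on the compact set $\mathcal X\cap\{q_a\ge\epsilon\}$. Thus $q_a\le\epsilon+C_\xi h$ on all of $\mathcal X$. Averaging over the families proves (ii) with $c_\xi=\epsilon/C_\xi$. ∎

**Remark 2.** Assumption B.1(b) was needed only for (S7), which already follows from B.1(a). Let $R=\operatorname{diag}(\lambda_{j_11},\dots,\lambda_{j_KK})$. The block of $V$ indexed by $j_1,\dots,j_K$ is $R\Sigma R$, and the corresponding columns form $\Lambda\Sigma R$. Since $R^*$ and $\Sigma^*$ are positive definite, $V=V^*$ forces $R=R^*$, $\Sigma=\Sigma^*$ and $\Lambda=\Lambda^*$ in turn. The functions $m_j$ then determine $b$ and $\beta$.

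Theorems 1 and 2 therefore hold without B.1(b). This matters because B.1(b) fails for every family with $n_l\le p$. Some nonconstant affine $a$ vanishes on the covariates of such a family, and by (S4) its density is constant in the direction $u$.

## D Proof for Proposition 1

(i) Take $J=K=p=1$, $n_l=2$ and $X^{(l)}=(0,2^{-l})$. Then $\xi=(\lambda,\beta,b,\phi)$, and every interior $\xi^*$ has $\lambda^*>0$.

By Lemma 3, $f_l$ determines $\phi$, $\lambda^2$, $b$ and $b+2^{-l}\lambda\beta$, so B.1(b) holds. At a fixed parameter with $\lambda=0$, (S1) gives $|\log f_l|\le CT$. Lemma 2 extends this to $\sup_{\Xi}|\log f_l|\le CT^2$, so B.1(c) holds.

Apply (S4) with $a(x)=x$, so that $u$ is the unit vector in the $\beta$ coordinate. For small $\tau>0$, Lemma 2 gives

$$
\int|f_l(y\mid\xi^*+\tau u)-f_l(y\mid\xi^*)|\,dy\le C\tau\,2^{-l}.
$$

The $L^1$ distance between product densities is at most the sum of the distances between their factors. The two joint densities are therefore within $C\tau$ of each other for every $N$.

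Choose $\tau$ with $C\tau\le1$. The probability of any event then differs by at most $1/2$ under the two parameters. If an estimator $\tilde\xi$ were consistent at both, the probability of $\{\|\tilde\xi-\xi^*\|<\tau/2\}$ would tend to $1$ under one and to $0$ under the other, which is impossible.

(ii) Suppose (D) fails for some $a$, which must be nonconstant. For small $\tau>0$, (S4) and the Cauchy–Schwarz inequality give

$$
\mathbb E\,|\mathcal L(\xi^*+\tau u)-\mathcal L(\xi^*)|\le C\tau\Big\{\frac1N\sum_{l\le N}q_a(X^{(l)})\Big\}^{1/2}.
$$

The right side tends to $0$ along a subsequence. Any pointwise limit of $\mathcal L$ therefore takes the same value at $\xi^*$ and at $\xi^*+\tau u$, so $\xi^*$ is not its unique maximizer. ∎
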